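# THE LOCAL EVALUATION COMPLEXITY OF DERIVATIVE-FREE LEAST-SQUARES MINIMIZATION WITH SMALL RESIDUALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constant factors, the worst-case number of evaluations needed to locate a minimizer of a small-residual nonlinear least-squares problem without derivatives. The number $n$ of variables is sufficiently large, the residuals have bounded and Lipschitz second derivatives, the Jacobian is well conditioned, and the starting point is near the minimizer. Values are exact and methods may be randomized. If the optimal residual norm is at most $\rho$ and the required accuracy is $\epsilon$, the number is
$$n\log_n(n+L)+n\min\{K,\ n\log_n(n+K)\},\qquad L=\log(1/\epsilon),\quad K=L/\log(1/\rho).$$
Thus Gauss–Newton models are optimal until $\epsilon$ reaches about $\rho^n$, and second-order models improve the order of the cost only beyond that point. One deterministic algorithm attains the bound without knowing $\rho$ or $\epsilon$. If only the sum of squares is observed, the same formula holds with $K$ replaced by $L$, even for zero residuals. Hence the largest factor saved by exploiting the least-squares structure is of order $\min\{n,\log(1/\rho)\}$.

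**Key words.** Derivative-Free Optimization, Least-squares, Gauss–Newton Method, Small Residuals, Local Convergence, Lower Bounds

**AMS subject classifications.** 65K05, 65Y20, 90C30, 90C56

## 1. Introduction.

This paper concerns the problem
$$\min\ \Phi(x)=\frac12\sum_{i=1}^m f_i^2(x)=\frac12\|F(x)\|^2,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^m$ is available only through its values. When each value requires an experiment or a simulation, the cost of a method is the number of values it requests. We seek the smallest possible cost near a minimizer $x^*$, and its dependence on the residual $\|F(x^*)\|$.

The question arises from the DFLS algorithm of Zhang, Conn and Scheinberg [19]. That algorithm interpolates all the $f_i$ on one sample set. It switches among three model Hessians: the Gauss–Newton matrix, a regularization of it, and a full second-order matrix. It converges quadratically on zero-residual problems under a local error bound. This rate is per iteration, however, and an iteration may replace the whole sample set. No rate is given for nonzero residuals. In the experiments of [19], DFLS typically needed five to ten times fewer evaluations than a solver that sees only $\Phi$ when the residual was zero, and the gain was smaller when it was not. Two questions remain. At what accuracy does second-order information repay its cost? How much is gained by seeing $F$ rather than $\Phi$?

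We answer both in the worst case, for large $n$ and exact values, on the class of smooth, well-conditioned local problems described in Assumption 2.1. Let $\rho\le10^{-6}$ bound $\|F(x^*)\|$, let $\epsilon$ be the required distance from $x^*$, and put
$$L=\log\frac1\epsilon,\qquad R=\log\frac1\rho,\qquad K=\frac LR,\qquad \Psi(s)=\min\{s,\ n\log_n(n+s)\}.$$
For $\rho=0$ we take $R=\infty$ and $K=0$. Let $N_F$ and $N_\Phi$ be the least numbers of evaluations of $F$ and of $\Phi$, respectively, needed by a randomized method. Theorem 5.1 states that
$$N_F\asymp n\log_n(n+L)+n\Psi(K),\qquad N_\Phi\asymp n\Psi(L),\tag{1.2}$$
uniformly in $n$, $m$, $\rho$ and $\epsilon$. The first formula has three regimes.

| Accuracy | Order of $N_F$ | Attained by |
|---|---|---|
| $\epsilon\ge\rho$ | $n\log_n(n+L)$ | many steps with each Jacobian |
| $\rho\ge\epsilon\ge\rho^n$ | $n\log_n(n+R)+nK$ | Gauss–Newton steps |
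| $\epsilon\le\rho^n$ | $n\log_n(n+R)+n^2\log_nK$ | many steps with each Hessian |

So the best possible convergence is first superlinear, then linear for about $n^2$ evaluations, and then superlinear again with a lower order. In the linear regime we also find the leading constant. If $\rho\to0$, $K\to\infty$, $K=o(n)$ and $\log_nR=o(K)$, then $N_F=(1+o(1))nK$ (Theorem 5.2). This is the cost of Gauss–Newton steps with finite-difference Jacobians. In that range, no interpolation scheme, quasi-Newton correction or randomization saves a fixed fraction of it.

Three lines of earlier work bear on these results. The first is the design of methods. Finite-difference Gauss–Newton methods were analyzed by Brown and Dennis [5]. Methods that switch to second-order models include those of Dennis, Gay and Welsch [8] and of Fletcher and Xu [11]. Cartis and Roberts [6] found in experiments that linear residual models compete well with quadratic ones. The reuse of a derivative over many steps is due to Shamanskii [15], and Brent [3] optimized it for derivative-free equation solving. Our upper bounds combine these classical devices, and we claim no novelty for the individual steps.

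The second line bounds local orders of convergence. Brent, Winograd and Wolfe [4] and, recently, Colbrook [7] treat equations in one variable. Arjevani, Shamir and Shiff [2] prove a doubly logarithmic lower bound for deterministic second-order minimization. The device of hiding perturbations in shrinking neighborhoods, which we use in Section 4.2, belongs to this tradition and to that of Nemirovski and Yudin [14].

The third line proves lower bounds in high dimension. Random matrices were used against matrix-vector algorithms in [16, 9], and against general linear measurements in [12]. Lower bounds for exact function values were obtained in [13, 10, 17]. In particular, Dorn et al. [10] treat a function value as a linear measurement of a random matrix, as we do. Yudin and Gasnikov [18] bound the number of linearizations that methods of Gauss–Newton type need globally. To our knowledge, none of this work determines how the local evaluation cost depends on the optimal residual.

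The main new tool is Theorem 4.3. It bounds the progress of an adaptive method on a random linear system, for a number of measurements up to a fixed fraction of $n^2$. Its proof follows the singular values of the map that sends the unobserved data to the defect of the equations at the true solution. Points where many of these singular values are small lie near a subspace of low dimension, and the solution is too widely spread to fall there. All three regimes follow from this one theorem.

Section 2 defines the problem class and the algorithm, and Section 3 proves the upper bounds. Section 4 proves the lower bounds. Section 5 combines them and compares the two kinds of evaluation. Section 6 concludes.

**Notation.** Vector norms are Euclidean. Matrices and higher derivatives carry the induced operator norms, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. We write $\mathcal B(z,\Delta)$ for the closed ball with center $z$ and radius $\Delta$, $\mathbf e_i$ for a coordinate vector, and $J^+$ for a pseudoinverse. The letter $C$ and the symbols $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ involve absolute constants only. Throughout, $\bar\rho=10^{-6}$, $0\le\rho\le\bar\rho$, $0<\epsilon\le\bar\rho/2$ and $m>n\ge2$.

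## 2. The Algorithm.

We first fix the class of problems. The starting point is the origin.

**Assumption 2.1.** *The map $F$ is continuous on $\mathbb R^n$ and twice continuously differentiable on $\mathcal B(0,1)$, where*
$$\|F''(x)\|\le1,\qquad \|F''(x)-F''(y)\|\le\|x-y\|.$$
*There is a point $x^*\in\mathcal B(0,\bar\rho)$ such that $\nabla\Phi(x^*)=0$, $\|F(x^*)\|\le\rho$, and the singular values of $F'(x^*)$ lie in $[1/2,2]$.*

With this scaling, $\rho$ is the usual parameter that governs the linear convergence of the Gauss–Newton method.

**Definition 2.2.** *A method chooses evaluation points in $\mathbb R^n$, and finally an output $\hat x$, by arbitrary measurable rules from a random seed and the exact values received so far. The number $N_F=N_F(n,\rho,\epsilon)$ is the least $N$ for which some method, using at most $N$ values of $F$, achieves $\|\hat x-x^*\|\le\epsilon$ with probability at least $1/2$ for every $F$ satisfying Assumption 2.1. The number $N_\Phi$ is defined in the same way with values of $\Phi$.*

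For a step $h>0$, let $J(x)$ and $g(x)$ be the forward-difference approximations of $F'(x)$ and $\nabla\Phi(x)$. Let $H(x)$ have entries
$$H_{il}(x)=h^{-2}\left[\Phi(x+h\mathbf e_i+h\mathbf e_l)-\Phi(x+h\mathbf e_i)-\Phi(x+h\mathbf e_l)+\Phi(x)\right].$$

**Lemma 2.3.** *Under Assumption 2.1, the Hessian $\nabla^2\Phi$ is $7$-Lipschitz on $\mathcal B(x^*,3\bar\rho)$, and its eigenvalues there lie in $[1/5,5]$. In particular $x^*$ is unique and is a local minimizer. If $\|x-x^*\|\le\bar\rho$, $0<\eta\le\bar\rho$ and $h=\eta/(100n)$, then*
$$\|J(x)-F'(x)\|\le\eta,\qquad\|g(x)-\nabla\Phi(x)\|\le\eta/40,\qquad\|H(x)-\nabla^2\Phi(x)\|\le\eta.$$

*Proof.* On this ball $\|F'\|\le2.1$ and $\|F\|\le0.1$. The formula $\nabla^2\Phi=F'^\top F'+\sum_if_i\nabla^2f_i$ gives the Lipschitz constant $3(2.1)+0.1\le7$. At $x^*$ the eigenvalues lie in $[1/4-\bar\rho,4+\bar\rho]$, and the eigenvalue bounds follow. By Taylor's theorem, the errors in a column of $J$, an entry of $g$ and an entry of $H$ are at most $h/2$, $5h/2$ and $7h$, respectively. Summing squares gives the three estimates. □

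The algorithm has a *residual mode*, which evaluates $F$, and a *scalar mode*, which evaluates only $\Phi$.

**A derivative-free algorithm with periodic second-order cycles**

**Step 0 (Initialization)** Set $x_0=0$, $p=\lceil\sqrt n\rceil$ and $j=1$.

**Step 1 (Sampling radius)** Set $\eta_j=\bar\rho^{(n+1)^j}$, $h=\eta_j/(100n)$ and $z=x_{j-1}$. If $n+1$ divides $j$, go to Step 3.

**Step 2 (First-order cycle)** In residual mode, form $J=J(x_{j-1})$ and repeat $z\leftarrow z-J^+F(z)$ a total of $p$ times. In scalar mode, set $z\leftarrow z-g(z)/5$. Go to Step 4.

**Step 3 (Second-order cycle)** Form $H=H(x_{j-1})$ and repeat $z\leftarrow z-H^{-1}g(z)$ a total of $n$ times.

**Step 4 (Update)** Set $x_j=z$ and $j\leftarrow j+1$. Go to Step 1.

A first-order cycle takes at most $n+p\le2n$ evaluations, and a second-order cycle takes at most $\frac32n(n+1)$. Hence
$$\text{the first }j\text{ cycles take at most }4nj\text{ evaluations.}\tag{2.1}$$
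The schedule involves neither $\rho$ nor $\epsilon$. The very small sampling radii rely on exact arithmetic. The algorithm serves to establish the complexity, and we do not propose it as software.

## 3. Local Convergence.

We begin with the effect of a single cycle.

**Lemma 3.1.** *Under Assumption 2.1, suppose that $\|x_{j-1}-x^*\|\le\Delta\le\bar\rho$ and $\eta_j\le\Delta^{n+1}$. Then $\|x_j-x^*\|$ is at most*

(a) $\max\{\Delta^{1+p/2},\,38\rho\Delta\}$ *after a first-order cycle in residual mode;*

(b) $0.97\Delta$ *after a first-order cycle in scalar mode;*

(c) $\Delta^{1+n/2}$ *after a second-order cycle.*

*Proof.* Let $z\in\mathcal B(x^*,\Delta)$, and let $z^+$ be the result of one inner step.

(a) We have $\|J-F'(x^*)\|\le2\Delta$, so $J$ has full column rank and $\|J^+\|\le3$. Since $F'(x^*)^\top F(x^*)=0$,
$$z^+-x^*=-J^+\left[F(z)-F(x^*)-J(z-x^*)\right]-(J^\top J)^{-1}(J-F'(x^*))^\top F(x^*).$$
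The bracket has norm at most $3\Delta\|z-x^*\|$. Therefore
$$\|z^+-x^*\|\le9\Delta\|z-x^*\|+18\rho\Delta.$$
The inner iterates stay in $\mathcal B(x^*,\Delta)$. After $p$ steps the error is at most $(9\Delta)^p\Delta+19\rho\Delta\le\frac12\Delta^{1+p/2}+19\rho\Delta$, which gives (a).

(b) By Lemma 2.3, $\|z^+-x^*\|\le\frac{24}{25}\Delta+\eta_j/200\le0.97\Delta$.

(c) On $\mathcal B(x^*,\Delta)$ we have $\|H-\nabla^2\Phi\|\le15\Delta$, so $\|H^{-1}\|\le6$ and
$$\|z^+-x^*\|\le90\Delta\|z-x^*\|+0.15\eta_j.$$
Again the iterates stay in the ball. After $n$ steps the error is at most $(90\Delta)^n\Delta+\eta_j/5\le\Delta^{1+n/2}$. □

**Theorem 3.2.** *Under Assumption 2.1, the iterates lie within $\epsilon$ of $x^*$ after*
$$O\big(n\log_n(n+L)+n\Psi(K)\big)$$
*evaluations in residual mode, and after $O(n\Psi(L))$ evaluations in scalar mode. Moreover, let*
$$j_1=\left\lceil4\log_n\min\{L,R\}\right\rceil,\qquad j_2=j_1+\left\lceil L/(R-4)\right\rceil.$$
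*If $j_2\le n$, then $(n+p)j_2$ evaluations suffice in residual mode.*

*Proof.* Put $\Delta_0=\bar\rho$, and let $\Delta_j$ be the bound of Lemma 3.1 for $\Delta=\Delta_{j-1}$. In every case $\Delta_{j-1}^{n+1}\le\Delta_j\le\Delta_{j-1}$. By induction $\eta_j\le\Delta_{j-1}^{n+1}$ and $\|x_j-x^*\|\le\Delta_j$.

In residual mode, every cycle satisfies the bound in (a), because (c) is stronger. A cycle therefore either ends with $\Delta_j\le\rho$, or multiplies $\log(1/\Delta)$ by at least $1+p/2\ge n^{1/4}$. Thus $\Delta_{j_1}\le\max\{\epsilon,\rho\}$. Once $\Delta\le\rho$, each cycle multiplies $\Delta$ by at most $38\rho\le\exp(4-R)$. Hence $\Delta_{j_2}\le\epsilon$, and $j_2\le j_1+2K+1$. This proves the last assertion, since the first $n$ cycles are of first order.

Also, any $n+1$ consecutive cycles include a second-order cycle, which multiplies $\log(1/\Delta)$ by $1+n/2\ge\sqrt n$. So
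$$j_1+(n+1)\lceil2\log_n(n+K)\rceil$$
cycles suffice as well. Taking the smaller count and using (2.1) gives the bound for residual mode.

In scalar mode, $O(L)$ cycles suffice by (b), and $(n+1)\lceil2\log_n(n+L)\rceil$ cycles suffice by (c). □

The count $j_2$ uses only part (a). It remains valid if Step 3 is never performed.

## 4. Lower Bounds.

### 4.1. A Random Linear System.

Let $\mathcal Q$ be the Euclidean space of pairs $q=(G,g)$, where $G$ is a symmetric $n\times n$ matrix, $g\in\mathbb R^n$, and $\|q\|^2=\|G\|_{\rm F}^2+\|g\|^2$. Give $q$ the Gaussian density proportional to $\exp(-n\|q\|^2/2)$, and define
$$\mathcal G_b=\{q:\ \|G\|\le b,\ \|g\|\le b\}.$$
As $n\to\infty$, $\|G\|\to\sqrt2$ and $\|g\|\to1$ in probability (see [1, Chapter 2]). Hence $\mathbb P(\mathcal G_2)\ge1/2$ for large $n$.

Fix a matrix $H$ with $\|H-I\|\le1/4$ and a number $0<\theta\le1/12$, and consider the affine map
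$$\xi(y)=Hy+\theta A_yq,\qquad A_yq=Gy+g.$$
On $\mathcal G_3$ we have $\|H+\theta G-I\|\le1/2$. So $\xi$ has a unique zero $y^*$, and
$$\tfrac12\|y-y^*\|\le\|\xi(y)\|\le\tfrac32\|y-y^*\|.\tag{4.1}$$
In particular, $\|y^*\|\le4\theta$ on $\mathcal G_2$.

An *observer* chooses linear functionals on $\mathcal Q$ one at a time, each as a measurable function of the earlier answers. It receives their exact values at $q$, and finally names a point $\hat y$. By conditioning on any random seed, we may assume that it is deterministic.

Let $Q_t$ be the orthogonal projector onto the common kernel of the first $t$ functionals, and let $\mathbb P_t$ denote probability conditional on their answers. Under $\mathbb P_t$, the component $(I-Q_t)q$ is fixed, and $Q_tq$ is a centered Gaussian vector with covariance $Q_t/n$. This follows by induction on $t$, because orthogonal components of an isotropic Gaussian vector are independent.

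Let $\sigma^t_1(y)\ge\dots\ge\sigma^t_n(y)$ be the singular values of $A_yQ_t$. The adjoint of $A_y$ is
$$A_y^*v=\left(\tfrac12(vy^\top+yv^\top),\ v\right).$$
From this formula, singular value interlacing, and the inequality $\|A_y-A_{y'}\|\le\|y-y'\|$, we obtain
$$\sigma_n^0(y)\ge1,\qquad\sigma^{t+\ell}_{i-\ell}(y)\ge\sigma_i^t(y),\qquad|\sigma_i^t(y)-\sigma_i^t(y')|\le\|y-y'\|.\tag{4.2}$$

For the rest of this subsection fix $0<\delta\le1/2$, $n\ge200/\delta^2$, and an even integer $a\in[\delta n/5,\delta n/4]$. Then $a^2\ge8n$. We write
$$\lambda_t(y)=\sigma_{n-2a}^t(y).$$

The first lemma shows that the solution is spread out near any point where $2a$ singular values are large. The comparison with a larger ball will allow us to sum over points.

**Lemma 4.1.** *Fix the first $t$ answers and a point $y$ with $\sigma^t_{2a}(y)\ge\mu>0$. Let $r=\theta\mu$ and $0<s\le r/2$. Then*
$$\mathbb P_t\big(\mathcal G_2,\ \|y^*-y\|\le s\big)\le\exp(n/2)\left(\frac{3s}r\right)^{2a}\mathbb P_t\big(\mathcal G_3,\ \|y^*-y\|\le4r\big).$$

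*Proof.* Choose a subspace $U$ of the range of $Q_t$, of dimension $2a$, on which $\|A_yu\|\ge\mu\|u\|$. Write $q=q'+u$ with $u\in U$ and $q'\perp U$, and condition on $q'$. Then $u$ has density $\phi(u)\propto\exp(-n\|u\|^2/2)$. The ellipsoids
$$\mathcal E(b)=\{u\in U:\ \theta\|A_yu\|\le b\}$$
are dilates of one another, and $\mathcal E(r)$ lies in the unit ball.

Let $S$ be the compact set of $u$ for which $q\in\mathcal G_2$ and $\|\xi(y)\|\le3s/2$. By (4.1), $S$ contains the event on the left. If $S$ is empty there is nothing to prove. Otherwise let $u_0$ maximize $\phi$ on $S$. Since $S\subset u_0+\mathcal E(3s)$, the probability of $S$ is at most $\phi(u_0)\operatorname{vol}\mathcal E(3s)$.

For $\|u\|\le1$ we have
$$\phi(u_0+u)+\phi(u_0-u)\ge2\phi(u_0)\exp(-n/2).$$
As $\mathcal E(r)$ is symmetric, the probability of $u_0+\mathcal E(r)$ is at least $\phi(u_0)\exp(-n/2)\operatorname{vol}\mathcal E(r)$. On this set $q\in\mathcal G_3$ and $\|\xi(y)\|\le2r$, so $\|y^*-y\|\le4r$. The ratio of the two volumes is $(3s/r)^{2a}$. Integrating over $q'$ completes the proof. □

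The second lemma is deterministic. It shows that there are few points at which $\lambda_t$ is small.

**Lemma 4.2.** *Let $t<a^2/4$ and $0<w\le r$. Suppose that a set $Z$ lies in a ball of radius $4r$, that its points are at least $3w$ apart, and that*
$$\lambda_t(y)\le s:=\frac{w^2}{50r}\qquad\text{for all }y\in Z.$$
*Then $|Z|\le(9r/w)^a$.*

*Proof.* We show that $Z$ lies within distance $w$ of an affine subspace of dimension less than $a$. The projections of its points onto that subspace are then at least $w$ apart, and a comparison of volumes gives $|Z|\le(1+8r/w)^a$.

Suppose that no such subspace exists. We can then choose $y_0,\dots,y_a\in Z$, each at distance greater than $w$ from the affine hull of its predecessors. Put $d_i=y_i-y_0$, so that $\|d_i\|\le8r$. Gram–Schmidt orthogonalization gives orthonormal vectors $b_1,\dots,b_a$ with
$$d_i\in\operatorname{span}\{b_1,\dots,b_i\},\qquad d_i^\top b_i>w.$$

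Since $\lambda_t(y_i)\le s$, the inequality $\|Q_tA_{y_i}^*v\|\le s\|v\|$ holds on a subspace of dimension $2a$. Within it, choose a subspace $V_i$ of dimension $a$ that is orthogonal to $d_1,\dots,d_a$. The space $V=V_1\oplus\dots\oplus V_a$ of tuples $\mathbf v=(v_1,\dots,v_a)$ has dimension $D=a^2$. On $V$ define
$$\mathcal T\mathbf v=\sum_iv_id_i^\top,\qquad\mathcal S\mathbf v=\sum_iA_{y_i}^*v_i,$$
with the Frobenius norm on the range of $\mathcal T$.

Let $\tau_1\ge\dots\ge\tau_D$ be the singular values of $\mathcal T$, and let $\Pi_l$ be the orthogonal projector onto $V_l$. Compose $\mathcal T$ with the contraction $M\mapsto(\Pi_lMb_l)_{l\le a}$. The result is a block triangular map from $V$ to $V$ with diagonal blocks $(d_l^\top b_l)I$. Therefore $\prod_i\tau_i\ge w^D$. On the other hand,
$$\sum_i\tau_i^2=a\sum_i\|d_i\|^2\le D(8r)^2.$$
Applying the arithmetic–geometric mean inequality to the largest $D/2$ singular values gives
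$$w^D\le(8\sqrt2\,r)^{D/2}\,\tau_{D/2}^{D/2}.$$
Hence $\|\mathcal T\mathbf v\|_{\rm F}\ge w^2\|\mathbf v\|/(8\sqrt2\,r)$ on a subspace of dimension $D/2$.

The squares of the singular values of $Q_t\mathcal S$ sum to at most $Ds^2$. So $\|Q_t\mathcal S\mathbf v\|\le3s\|\mathbf v\|$ on a subspace of codimension at most $D/9$. Intersect these two subspaces and impose the $n$ conditions $\sum_iv_i=0$. The resulting space $V'$ has dimension at least $D/2-D/9-n\ge D/4$.

For $\mathbf v\in V'$ and $M=\mathcal T\mathbf v$, we have $\mathcal S\mathbf v=(\frac12(M+M^\top),0)$. Also $M^2=0$, because each $v_i$ is orthogonal to each $d_l$. Consequently, for nonzero $\mathbf v\in V'$,
$$\|\mathcal S\mathbf v\|=\frac{\|M\|_{\rm F}}{\sqrt2}\ge\frac{w^2}{16r}\|\mathbf v\|>3s\|\mathbf v\|\ge\|Q_t\mathcal S\mathbf v\|.$$
Thus $(I-Q_t)\mathcal S$ is injective on $V'$. Its rank is at most $t<D/4$, which is a contradiction. □

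Set $\omega_\delta=729^{-2}\exp(-10/\delta)$.

**Theorem 4.3.** *Let $k$ be an integer with $1\le k<\delta^2n/100$, and let $0<\omega\le\omega_\delta$. Every observer that takes at most $(1-\delta)nk$ measurements satisfies*
$$\mathbb P\big(\mathcal G_2,\ \|\hat y-y^*\|\le(\theta\omega^3)^{k+1}\big)\le\omega^{\delta n/10}.$$

*Proof.* Put $\ell=n-4a\ge(1-\delta)n$. We may assume that exactly $k\ell$ measurements are taken, and we note that $k\ell<a^2/4$. Let $\mu_j=(\theta\omega^3)^j$.

Fix $j<k$, put $t=(j+1)\ell$, and condition on the first $t$ answers. These determine the set
$$Y=\{y:\ \lambda_{j\ell}(y)\ge\mu_j,\ \lambda_t(y)<\mu_{j+1}\}.$$
Let $r=\theta\mu_j$ and $w=\omega r$. On $Y$ we have $\sigma_{2a}^t\ge\mu_j$ by (4.2), and also $\lambda_t\le w^2/(50r)$.

Let $Z$ be a maximal subset of $Y$ whose points are at least $3w$ apart. The balls of radius $3w$ centered at the points of $Z$ cover $Y$. By Lemma 4.1,
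$$\mathbb P_t(\mathcal G_2,\ y^*\in Y)\le\exp(n/2)(9\omega)^{2a}\sum_{y\in Z}\mathbb P_t\big(\mathcal G_3,\ \|y^*-y\|\le4r\big).$$
The sum is the conditional expectation, restricted to $\mathcal G_3$, of $|Z\cap\mathcal B(y^*,4r)|$. By Lemma 4.2 it is at most $(9/\omega)^a$. Hence
$$\mathbb P_t(\mathcal G_2,\ y^*\in Y)\le\exp(n/2)(729\omega)^a=:\varepsilon_0.$$

Since $\lambda_0\ge1=\mu_0$, summing over $j$ gives
$$\mathbb P\big(\mathcal G_2,\ \lambda_{k\ell}(y^*)<\mu_k\big)\le k\varepsilon_0.$$

Now suppose that $\lambda_{k\ell}(y^*)\ge\mu_k$ and $\|\hat y-y^*\|\le\mu_{k+1}$. Then $\sigma_{2a}^{k\ell}(\hat y)\ge\mu_k/2$ by (4.2), and this last condition is determined by the answers. Lemma 4.1, applied at $\hat y$ with $\mu=\mu_k/2$ and $s=\mu_{k+1}$, bounds the probability of this case within $\mathcal G_2$ by $\exp(n/2)(6\omega^3)^{2a}\le\varepsilon_0$.

The total probability is at most
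$$(k+1)\varepsilon_0\le\exp(n)(729\omega)^{\delta n/5}\le\omega^{\delta n/10}.\qquad\square$$

### 4.2. Hard Least-Squares Problems.

Each proof below constructs a random problem satisfying Assumption 2.1, on which every method with the stated budget succeeds with probability less than $1/2$. Averaging then gives a fixed problem on which the method fails the requirement of Definition 2.2. Our problems have $n$ or $n+1$ residuals, and zero residuals may be appended to reach $m$.

The first bound is known; see [9, Theorem 1.2]. We include the short argument.

**Lemma 4.4.** $N_F(n,0,\epsilon)\ge\lfloor n/16\rfloor$.

*Proof.* Take $F(x)=Ox-\bar\rho\,\mathbf e_1$, where $O$ is a uniformly random orthogonal matrix. Suppose that the evaluation points and the output together number at most $t=\lfloor n/16\rfloor$. Orthonormalize them in order, adding directions if necessary to obtain $t$ vectors. Given the past, the image under $O$ of each new vector is uniform among unit vectors orthogonal to the earlier images. The images therefore span a uniformly random subspace of dimension $t$, which contains $O\hat x$.

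The squared projection of $\mathbf e_1$ on this subspace has mean at most $1/16$. An error of at most $\bar\rho/2$ requires it to be at least $3/4$, which has probability at most $1/12$. □

Fix a smooth function $\chi(y)=\chi_0(\|y\|^2)$ that equals $1$ on $\mathcal B(0,1/2)$ and vanishes outside $\mathcal B(0,1)$. Its derivatives of order at most five are bounded independently of $n$. The next lemma places the random system of Section 4.1 at a sequence of nested scales.

**Lemma 4.5.** *There are absolute constants $r_0\in(0,\bar\rho]$ and $n_0$ such that, for $n\ge n_0$ and all integers $1\le k\le n/3600$ and $\nu\ge1$:*

(a) $N_F(n,0,\epsilon)\ge\nu\lfloor k/2\rfloor$ *if* $(15k)^\nu\le L/\log(1/r_0)$;

(b) $N_F(n,\rho,\epsilon)\ge\nu\lfloor nk/2\rfloor$ *if* $\rho>0$ *and* $(15k)^\nu\le L/\log(1/(r_0\rho))$;

(c) $N_\Phi(n,0,\epsilon)\ge\nu\lfloor nk/2\rfloor$ *if* $(15k)^\nu\le L/\log(1/r_0)$.

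*Proof.* Take $r_0\le\omega_{1/2}$ sufficiently small. Put $r_1=r_0$ in (a) and (c), and $r_1=r_0\rho$ in (b). Define
$$r_{i+1}=r_i^{15k},\qquad\theta_i=r_i^4.$$
The hypothesis in each part says that $\epsilon\le r_{\nu+1}$.

Let $q_i=(G_i,g_i)$, $1\le i\le\nu$, be independent copies of $q$ conditioned on $\mathcal G_2$. Starting from $H_0=I$ and $c_1=0$, set
$$H_i=H_{i-1}+\theta_iG_i,\qquad y_i^*=-\theta_iH_i^{-1}g_i,\qquad c_{i+1}=c_i+r_iy_i^*.$$
Then $\|H_i-I\|\le1/4$ and $\|y_i^*\|\le4\theta_i$. The balls $B_i=\mathcal B(c_i,r_i)$ satisfy $B_{i+1}\subset\mathcal B(c_i,r_i/2)$. The solution will be $x^*=c_{\nu+1}$, and $\|x^*\|\le r_1$.

Writing $y=(x-c_i)/r_i$, define
$$u_i(x)=r_i^5\chi(y)(G_iy+g_i),\qquad\psi_i(x)=r_i^6\chi(y)\left(\tfrac12y^\top G_iy+g_i^\top y+\beta_i\right),$$
where the constants $\beta_i\in[-2,2]$ are specified below. These functions vanish outside $B_i$, and
$$\|D^lu_i\|\le Cr_i^{5-l},\qquad\|D^l\psi_i\|\le Cr_i^{6-l}\qquad(0\le l\le5).\tag{4.3}$$
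By induction on $i$,
$$x+\sum_{j\le i}u_j(x)=x+\sum_{j\le i}\nabla\psi_j(x)=H_i(x-c_{i+1})\quad\text{on }\mathcal B(c_i,r_i/2).\tag{4.4}$$

*The problem for (a).* Take $F(x)=x+\sum_iu_i(x)$. By (4.3) and (4.4), it satisfies Assumption 2.1 with $F(x^*)=0$.

*The problem for (b).* Take all $\beta_i=0$, let $\psi=\sum_i\psi_i$, and put
$$F(x)=(x,f(x)),\qquad f=\rho\sqrt{1/4+2\psi/\rho^2}.$$
By (4.3), $\psi/\rho^2$ and its first three derivatives are bounded by $Cr_0$. Hence $0<f\le0.6\rho$, and the first three derivatives of $f$ have norm at most $1$. Moreover $\Phi=\frac12\|x\|^2+\rho^2/8+\psi$, so $\nabla\Phi(x^*)=0$ by (4.4). Finally $\|F(x^*)\|\le r_1+0.6\rho\le\rho$, and the singular values of $F'(x^*)$ lie in $[1,2]$. Thus Assumption 2.1 holds.

*The problem for (c).* Here the constants $\beta_i$ are used to make the minimum value zero. Let $\varphi_i$ be the value of $\frac12\|x\|^2+\sum_{j\le i}\psi_j$ at $c_{i+1}$. Then $\varphi_0=0$, and (4.4) gives
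$$\varphi_i=\varphi_{i-1}+r_i^6\left(\beta_i-\tfrac12\theta_ig_i^\top H_i^{-1}g_i\right).$$
Choose $\beta_i$ to be an integer multiple of $r_{i+1}^6$ that minimizes $|\varphi_i|$. By induction, $|\varphi_i|\le r_{i+1}^6$ and $|\beta_i|\le2$. So $\beta_i$ belongs to a fixed set of at most $5r_{i+1}^{-6}$ numbers.

Add the last term $\psi_{\nu+1}(x)=-\varphi_\nu\chi((x-x^*)/r_{\nu+1})$, which also satisfies (4.3). The function $\Phi=\frac12\|x\|^2+\sum_{i\le\nu+1}\psi_i$ and its gradient then vanish at $x^*$. Define
$$M(x)=2\int_0^1(1-s)\nabla^2\Phi\big(x^*+s(x-x^*)\big)\,ds,\qquad F(x)=M(x)^{1/2}(x-x^*).$$
By (4.3), $M-I$ and its first three derivatives are bounded by $Cr_0$. The binomial series gives the same kind of bound for $M^{1/2}-I$. So $F$ satisfies Assumption 2.1 with $F(x^*)=0$, and Taylor's formula gives $\frac12\|F\|^2=\Phi$.

*The number of evaluations.* Let $T=\lfloor k/2\rfloor$ in (a), and $T=\lfloor nk/2\rfloor$ in (b) and (c). Consider a method with fewer than $\nu T$ evaluations, and regard its output as one further query. We may pad the sequence to exactly $\nu T$ queries. Let $E_i$ be the event that the first $iT$ queries avoid $B_{i+1}$, with $E_0$ the sure event.

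Call the oracle obtained by retaining only the terms $u_j$ or $\psi_j$ with $j\le i$ the *level-$i$ oracle*. It agrees with the full oracle outside $B_{i+1}$. Hence, on $E_{i-1}\setminus E_i$, the run with the level-$i$ oracle avoids $B_i$ for $(i-1)T$ queries and then enters $B_{i+1}$ within $T$ further queries.

Condition on the seed and on $q_1,\dots,q_{i-1}$. These determine whether the first $(i-1)T$ queries avoid $B_i$. If they do, their answers do not involve $q_i$. Each later answer can be computed from $n$ linear measurements of $q_i$ in (a), and from one in (b). In (c) it can be computed from one measurement together with $\beta_i$. For each fixed guess of $\beta_i$, each of the next $T$ queries is therefore the output of an observer that takes at most $nk/2$ measurements.

A query lies in $B_{i+1}$ only if, in the coordinate $y$,
$$\|y-y_i^*\|\le r_i^{15k-1}\le(\theta_ir_i^3)^{k+1}.$$
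Apply Theorem 4.3 with $\delta=1/2$, $H=H_{i-1}$, $\theta=\theta_i$ and $\omega=r_i$. Conditioning on $\mathcal G_2$ costs a factor of at most $2$. A union bound over the queries and the values of $\beta_i$ gives
$$\mathbb P(E_{i-1}\setminus E_i)\le T\cdot5r_i^{-90k}\cdot2r_i^{n/20}\le10n^2r_i^{n/40}.$$
The sum over $i$ is at most $1/4$ when $n\ge n_0$. Thus $E_\nu$ has probability at least $3/4$, and on this event $\|\hat x-x^*\|>r_{\nu+1}\ge\epsilon$. □

To obtain the leading constant in the Gauss–Newton regime, we use a single scale with $\theta$ proportional to $\rho$.

**Lemma 4.6.** *For each $0<\delta\le1/2$ there is a constant $C_\delta$ with the following property. If $n\ge C_\delta$, $\rho>0$, and the integer $k$ satisfies*
$$1\le k<\delta^2n/100,\qquad(k+2)(R+C_\delta)\le L,$$
*then $N_F(n,\rho,\epsilon)>(1-\delta)nk$.*

*Proof.* Condition $q=(G,g)$ on $\mathcal G_2$, and put
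$$y=x/\rho,\qquad\pi(y)=\tfrac12y^\top Gy+g^\top y,\qquad\zeta(s)=\sqrt{1/4+s}-1/2-s.$$
For a small absolute constant $\gamma>0$, take $F(x)=(x,f(x))$ with
$$f(x)=\frac\rho2+\gamma\rho^2\pi(y)+\rho\,\chi(y)\,\zeta\big(\gamma\rho\,\pi(y)\big),$$
where the last term is zero for $\|y\|\ge1$.

The second term is quadratic in $x$, with Hessian $\gamma G$. Since $\zeta(s)=s^2\zeta_1(s)$ with $\zeta_1$ smooth near zero, the last term equals $\gamma^2\rho^3\chi\pi^2\zeta_1(\gamma\rho\pi)$. Its derivatives of order $l\le3$ with respect to $x$ are therefore bounded by $C\gamma^2\rho^{3-l}$. For small $\gamma$, the smoothness conditions of Assumption 2.1 follow.

On $\|y\|\le1/2$ we have $f=\rho\sqrt{1/4+\gamma\rho\pi}$, and so
$$\nabla\Phi(x)=\rho\,[\,y+\theta(Gy+g)\,],\qquad\theta=\gamma\rho/2.$$
Thus $x^*=\rho y^*$, where $y^*$ is the zero of $\xi$ for $H=I$. At this point $\|F\|\le\rho$ and $\|\nabla f\|\le1$, so Assumption 2.1 holds.

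A value of $F$ can be computed from the single linear measurement $\pi(y)$. For a sufficiently large $C_\delta$, the hypothesis gives $\epsilon/\rho\le(\theta\omega_\delta^3)^{k+1}$. By Theorem 4.3, a method with at most $(1-\delta)nk$ evaluations succeeds with probability at most $2\omega_\delta^{\delta n/10}<1/2$. □

## 5. Complexity Comparisons.

### 5.1. Gauss–Newton and Second-Order Models.

The preceding bounds match at all accuracies.

**Theorem 5.1.** *There is an absolute constant $n_0$ such that, for $m>n\ge n_0$, $0\le\rho\le\bar\rho$ and $0<\epsilon\le\bar\rho/2$, the evaluation complexities of the class in Assumption 2.1 satisfy*
$$N_F\asymp n\log_n(n+L)+n\Psi(K),\qquad N_\Phi\asymp n\Psi(L).$$
*The algorithm of Section 2 attains both bounds without knowing $\rho$ or $\epsilon$.*

*Proof.* Theorem 3.2 gives the upper bounds. For the lower bounds, note that both complexities are nondecreasing in $\rho$, and that $N_\Phi\ge N_F\gtrsim n$ by Lemma 4.4.

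In each part of Lemma 4.5, let $\Lambda$ denote the right-hand side of the condition on $(15k)^\nu$. Then $\Lambda\asymp L$ in (a) and (c), and $\Lambda\asymp K$ in (b). Put $k_0=\lfloor n/3600\rfloor$.

If $\Lambda\ge n$, take $k=k_0$ and $\nu=\lfloor\log_n\Lambda\rfloor$. Part (a) gives a lower bound of order $n\log_n(n+\Lambda)$. Parts (b) and (c) give one of order $n^2\log_n(n+\Lambda)\ge n\Psi(\Lambda)$.

If $15\le\Lambda<n$, take $\nu=1$ and $k=\min\{k_0,\lfloor\Lambda/15\rfloor\}$. Parts (b) and (c) give a lower bound of order $n\Lambda=n\Psi(\Lambda)$.

In the remaining cases the required bound is $O(n)$, and it follows from Lemma 4.4. Finally, $\Psi$ and $\log_n(n+\cdot)$ are nonnegative, increasing and concave. Changing their arguments by a constant factor therefore changes their values by at most a constant factor. □

For $K\le n$, the remark after Theorem 3.2 shows that first-order cycles alone attain this complexity. When $K/n$ is large, their linear rate gives a count of order at least $nK$, whereas second-order cycles replace that term by $n^2\log_nK$. The transition thus occurs at $\log(1/\epsilon)\asymp n\log(1/\rho)$. Below the transition we can identify the constant.

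**Theorem 5.2.** *Consider the class in Assumption 2.1 along any sequence of parameters with*
$$n\to\infty,\qquad0<\rho\to0,\qquad K\to\infty,\qquad K/n\to0,\qquad\log_nR=o(K).$$
*Then $N_F=(1+o(1))nK$, and this cost is attained by first-order cycles alone.*

*Proof.* In Theorem 3.2 we have $j_1=o(K)$ and $j_2=(1+o(1))K$. Hence $j_2\le n$ eventually, and $N_F\le(n+p)j_2=(1+o(1))nK$.

Conversely, fix $\delta$ and take $k=\lfloor L/(R+C_\delta)\rfloor-2=(1+o(1))K$. Lemma 4.6 eventually applies, and gives $\liminf N_F/(nK)\ge1-\delta$. Let $\delta\to0$. □

For example, the hypotheses hold for $\rho=1/n$ and $\epsilon=n^{-\sqrt n}$.

### 5.2. Residual Values and Objective Values.

We can now measure what is gained by exploiting the structure of (1.1).

**Corollary 5.3.** *Under the hypotheses of Theorem 5.1, $N_\Phi/N_F\asymp\min\{n,L\}$ when $\rho=0$. When $\rho>0$,*
$$\sup_\epsilon\frac{N_\Phi}{N_F}\asymp\min\Big\{n,\ \log\frac1\rho\Big\},\qquad\limsup_{\epsilon\to0}\frac{N_\Phi}{N_F}\le C.$$

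*Proof.* For $\rho=0$, the ratio has order $\min\{L/\log_n(n+L),\,n\}\asymp\min\{L,n\}$.

For $\rho>0$, we have $\Psi(L)\le n\log_n(n+L)$, and concavity gives $\Psi(L)\le R\Psi(L/R)$. So the ratio is $O(\min\{n,R\})$. At $L=1+\min\{n,R\}$ we have $N_F\asymp n$ and $N_\Phi\asymp nL$, so this order is attained. Finally, $\Psi(L)/\Psi(L/R)\to1$ as $L\to\infty$ with $n$ and $\rho$ fixed. □

This agrees qualitatively with the experiments of [19], where the structure helped most on zero-residual problems. On the present class, the advantage grows like $\log(1/\rho)$ until it reaches order $n$. For every fixed positive $\rho$, it falls back to a constant factor at sufficiently high accuracy.

## 6. Conclusion.

For smooth, well-conditioned least-squares problems with small residuals, a nearby starting point and sufficiently many variables, we have determined the worst-case number of exact evaluations up to absolute constants. The result holds jointly in the dimension, the residual and the accuracy, and it covers randomized methods. It locates the accuracy at which second-order models become useful, and it measures the advantage of observing individual residuals.

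The constants in the lower bounds are far from optimized, and the results say nothing about noisy values or the global phase of a method. The upper bounds use a Jacobian of full rank, whereas the zero-residual analysis of [19] needs only a local error bound. It remains open here to treat nonisolated minimizers with nonzero residuals, and to find the leading constant when $K$ is proportional to $n$.

## REFERENCES

[1] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[2] Y. Arjevani, O. Shamir and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program., 178 (2019), pp. 327–360.

[3] R. P. Brent, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal., 10 (1973), pp. 327–344.

[4] R. P. Brent, S. Winograd and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973), pp. 327–341.

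[5] K. M. Brown and J. E. Dennis, *Derivative free analogues of the Levenberg–Marquardt and Gauss algorithms for nonlinear least squares approximation*, Numer. Math., 18 (1971), pp. 289–297.

[6] C. Cartis and L. Roberts, *A derivative-free Gauss–Newton method*, Math. Program. Comput., 11 (2019), pp. 631–674.

[7] M. J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660, 2026.

[8] J. E. Dennis, D. M. Gay and R. E. Welsch, *An adaptive nonlinear least-squares algorithm*, ACM Trans. Math. Software, 7 (1981), pp. 348–368.

[9] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[10] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov, *Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems*, arXiv:2610.00345, 2026.

[11] R. Fletcher and C. Xu, *Hybrid methods for nonlinear least squares*, IMA J. Numer. Anal., 7 (1987), pp. 371–389.

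[12] P. Kacham and D. P. Woodruff, *Lower bounds on adaptive sensing for matrix recovery*, arXiv:2311.17281, 2023.

[13] P. Kerger, *Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values*, arXiv:2607.13335, 2026.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] V. E. Shamanskii, *A modification of Newton's method*, Ukrainian Math. J., 19 (1967), pp. 118–122.

[16] M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proc. 50th ACM Symposium on Theory of Computing, 2018.

[17] Y. Xia and X.-T. Yuan, *On global joint lower bounds in zeroth-order nonconvex optimization*, arXiv:2610.19652, 2026.

[18] N. Yudin and A. Gasnikov, *Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.

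[19] H. Zhang, A. R. Conn and K. Scheinberg, *A derivative-free algorithm for least-squares minimization*, SIAM J. Optim., 20 (2010), pp. 3555–3576.
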